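# Perimeter Bounds on Over-Allocation in Envy-Free Spectrum Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If no agent wants more than $k$ goods, the linear programming optimum of a combinatorial auction can be implemented with envy-free item prices by adding $k-1$ units of each good. For spectrum, where the goods are bands in the cells of a map, we ask whether the perimeter of the bundles can take the place of their size. Suppose that bundles hold at most $h$ bands per cell and have perimeter at most $P$, and that every set of $t<2k$ cells has $\Omega(\log^\alpha 2t)$ boundary edges. For $\alpha>3$ we show that $O(\sqrt{hP})$ extra bands per cell suffice, independently of $k$ and of the size of the market. For $\alpha<2$ this is false. We then obtain a tight bound for the interference model used by Tang and Subramanian, on square grids of at least $4k$ cells. If a band in a cell is worth at most $1$ and each unit of boundary costs at least $\gamma$, where $1\le\gamma\le\sqrt{k/512}$, the worst-case over-allocation is $\Theta(k/\gamma^{3/2})$. These upper bounds are existential. On $m$ cells, polynomial-time rounding attains them with high probability up to a factor $O(\sqrt{\log m})$. For contiguous blocks on a line the answer is $\Theta(\log k)$, attained in polynomial time.

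## 1. Introduction

Spectrum licences in neighbouring areas are complements, because an operator who holds both sides of a border need not pay for interference across it. With complements, item prices that clear the market may not exist. One remedy is to let the seller exceed the supply slightly. Nguyen, Peivandi and Vohra [2016] showed that a fractional allocation of bundles of size at most $k$ is a lottery over allocations that use at most $k-1$ extra units of each good. The POPT mechanism of Tang and Subramanian [2016] adds item prices that support every outcome of such a lottery.

Tang and Subramanian also simulate POPT on a grid with boundary costs, following Zhou et al. [2013]. They find that the mechanism favours compact bundles, and that it over-allocates less when interference is stronger. The bound $k-1$ reflects neither observation. It also depends heavily on how the map is drawn: cutting every cell into $r\times r$ pieces multiplies it by about $r^2$, although the territories are unchanged. This suggests our question. *Can over-allocation be bounded by the perimeter of the bundles, and does stronger interference reduce it in the worst case?*

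The known bounds count goods. The bound $k-1$ is in the spirit of Beck and Fiala [1981], and Nguyen and Vohra [2024] replace the size of a bundle by the size of a change in demand. After progress by Bansal and Jiang [2025], the Komlós conjecture was proved by Guo, Fang and Lu [2026], with an elementary proof by Karingula and Lovett [2026]. By standard rounding, it gives over-allocation $O(\sqrt{hk})$ when bundles hold at most $h$ units of each good. This is the strongest general bound we know, and it cannot be improved in terms of $h$ and $k$ alone.

Geometry has been used in related problems. For unions of intervals, the permutation bounds of Bohus [1990] and Spencer, Srinivasan and Tetali [2001] apply, but they grow with the size of the instance. The square root of a surface area appears in the theory of point distributions [Beck 1987], where one chooses the points and the regions are fixed. We know of no earlier over-allocation bound that uses the isoperimetry of the map.

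We prove three results.

1. On any map in which sets of $t<2k$ cells have $\Omega(\log^\alpha 2t)$ boundary edges, for some $\alpha>3$, the over-allocation is $O(\sqrt{hP})$ for bundles of perimeter at most $P$ (Corollary 2.4). Neither planarity nor bounded degree is needed. The statement fails for $\alpha<2$ (Proposition 3.2).
2. On square grids of at least $4k$ cells, with cell values in $[0,1]$ and boundary costs at least $\gamma\in[1,\sqrt{k/512}]$, the worst-case over-allocation is $\Theta(\min\{\sqrt{hk/\gamma},\,k/\gamma^{3/2}\})$ (Theorem 3.1).
3. For contiguous blocks of at most $k$ frequencies it is $\Theta(\log k)$, with a polynomial-time algorithm (Corollary 3.5).

The first result is the main one. We use the bundles to define a metric on the cells, and build from it a hierarchy of density nets in the sense of Chan, Dinitz and Gupta [2006]. A volume argument, as in region growing [Garg et al. 1996], shows that an average bundle has a short representation in this hierarchy. The minimax theorem then gives a random hierarchy that serves every bundle. Because the hierarchy is random, we use the balancing lemma behind the Komlós theorem instead of the theorem itself. That lemma is due to Karingula and Lovett, and we include its proof.

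Section 2 sets up the mechanism and states the general bound. Section 3 treats the grid, narrow maps and running time, and Section 4 concludes. The longer proofs are in the appendices. Logarithms are to base two.

## 2. Mechanism Setup

We keep the outline of POPT, omit its small random perturbations, and change its rounding step.

1. Solve the linear programming relaxation, obtaining an allocation $x^*$ and prices $p$.
2. Draw an integral allocation from a lottery with mean $x^*$.
3. Charge $p\cdot B$ for each allocated bundle $B$.

### 2.1 The Linear Program and Its Prices

Let $N$ be the set of agents and $G$ a set of $m$ cells, with $s_j$ bands in cell $j$. A bundle is a vector $B\in\mathbb Z_+^G$. Its *size* is $\sum_jB_j$ and its *height* is $\max_jB_j$. The set $\mathcal B$ of allowed bundles contains the empty bundle, and all its members have size at most $k$. Agent $i$ has a valuation $u_i$ on $\mathcal B$ with $u_i(0)=0$.

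A fractional allocation $x$ gives each agent a probability distribution $x_i$ on $\mathcal B$. The *load* of cell $j$ is $y_j(x)=\sum_{i,B}B_jx_i(B)$. The relaxation is

$$\max_x\ \sum_{i,B}u_i(B)x_i(B)\qquad\text{subject to}\qquad y_j(x)\le s_j\quad(j\in G).\tag{LP}$$

Let $x^*$ be optimal and let $p\ge0$ be optimal multipliers for the supply constraints. By complementary slackness, every $B$ with $x_i^*(B)>0$ maximizes $u_i(B)-p\cdot B$.

A lottery over integral allocations *implements* $x$ if its mean is $x$. Its *error* is the largest value of $|y_j(\bar x)-y_j(x)|$ over cells $j$ and outcomes $\bar x$.

A lottery that implements $x^*$ has expected welfare equal to the value of (LP). Each of its outcomes gives every agent a best bundle at the prices $p$, and is therefore envy-free. If its error is at most $D$, it over-allocates each cell by at most $D$ bands.

Our lower bounds apply to every integral allocation whose welfare is at least the value of (LP). Any lottery with that expected welfare has such an outcome, so they hold however prices are set.

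### 2.2 Perimeter and Isoperimetry

A *map* is a graph $(G,E)$ whose edges join interfering cells. For $S\subseteq G$, let $\partial S$ be the set of edges with exactly one end in $S$. We assume that every connected component has at least $2k$ cells.

**Definition 2.1.** The *perimeter* of a bundle is $\operatorname{per}(B)=\sum_{\{j,l\}\in E}|B_j-B_l|$. For $1\le t<2k$, let
$$\Phi(t)=\min\{|\partial S|:\ t\le|S|<2k\},\qquad\text{and put}\qquad \Gamma=\sum_{\ell=0}^{\lceil\log k\rceil}\Phi(2^\ell)^{-1/3}.$$

The assumption on components gives $\Phi\ge1$. Throughout, $\mathcal F$ denotes a family of bundles of size at most $k$, height at most $h$ and perimeter at most $P$, where $h,P\ge1$. We write
$$H=280\sqrt{hP}\;\Gamma^{3/2}.$$

### 2.3 Obtaining Integral Solutions

The basic step makes many choices between pairs of bundles while keeping all loads nearly fixed.

**Theorem 2.2.** *Let each of $v_1,\dots,v_r$ be a difference of two bundles in $\mathcal F$. There are signs $\varepsilon_i\in\{-1,1\}$ with $\|\sum_i\varepsilon_iv_i\|_\infty\le H$.*

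*Proof.* The proof is in Appendix A. ∎

### 2.4 Constructing the Lottery

We pass from signs to lotteries by the binary rounding of Lovász, Spencer and Vesztergombi [1986].

**Theorem 2.3.** *Every fractional allocation that uses only bundles in $\mathcal F$ is implemented by a lottery with error at most $H$.*

*Proof.* Suppose first that all entries of $x$ are multiples of $2^{-t}$, with $t\ge1$. Each agent has an even number of entries that are odd multiples. Pair these entries within each agent, and apply Theorem 2.2 to the differences of the paired bundles. Move probability $2^{-t}$ within each pair in the direction given by its sign, reversing all directions together with probability $1/2$.

The entries stay nonnegative and become multiples of $2^{-t+1}$. Their means are unchanged, and each load moves by at most $2^{-t}H$. Repeating the step gives a lottery with error at most $H$.

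A general $x$ is a limit of such dyadic allocations with the same support. There are finitely many integral allocations, so the corresponding lotteries have a convergent subsequence. Its limit implements $x$ with error at most $H$. ∎

**Corollary 2.4.** *Suppose that $x^*$ uses only bundles in $\mathcal F$, and that $\Phi(t)\ge c\log^\alpha(2t)$ for all $t<2k$, where $c>0$ and $\alpha>3$. Then $x^*$ is implemented by a lottery that is envy-free at the prices $p$ and over-allocates each cell by $O(\sqrt{hP})$. The constant depends only on $c$ and $\alpha$.*

*Proof.* We have $\Gamma\le c^{-1/3}\sum_{\ell\ge0}(\ell+1)^{-\alpha/3}<\infty$. ∎

The corollary covers every family of maps with a uniform polynomial isoperimetric inequality. Using only $\Phi\ge1$, Theorem 2.3 still gives $O(\sqrt{hP}\log^{3/2}2k)$.

## 3. Analysis

### 3.1 Analysis of Interference on a Grid

Let the map be a square grid with $m\ge4k$ cells. All bundles of size at most $k$ and height at most $h$ are allowed, so $h=k$ imposes no limit per cell. The valuations are

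$$u_i(B)=\sum_ju^i_jB_j-\sum_{(j,l)}c^i_{jl}\,(B_j-B_l)^+,\qquad 0\le u^i_j\le1,\quad c^i_{jl}\ge\gamma,\tag{1}$$

where the second sum is over ordered pairs of adjacent cells. This is the model of Tang and Subramanian, with the value of a cell counted once for each band held. No restriction is placed on the shapes of bundles.

**Theorem 3.1.** *Let $1\le\gamma\le\sqrt{k/512}$ and put*
$$D^*=\min\Big\{\sqrt{hk/\gamma},\ k/\gamma^{3/2}\Big\}.$$

*(a) In every market of the form (1), $x^*$ is implemented by a lottery that is envy-free at the prices $p$ and over-allocates each cell by $O(D^*)$.*

*(b) There is such a market, with equal supply in all cells, in which every allocation with welfare at least the value of (LP) over-allocates some cell by $\Omega(D^*)$.*

*Both constants are absolute.*

*Proof.* The proof is in Appendix B. ∎

Thus the worst case improves as interference grows. With no limit per cell, it falls from order $k$ at $\gamma=1$ to order $k^{1/4}$ at the top of the range. Applying the Komlós theorem directly to the bundles gives only $O(k/\gamma)$, even after using the height bound proved in Appendix B.

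The theorem also describes the effect of redrawing the map. Cutting cells into $r\times r$ pieces divides cell values by $r^2$ and edge costs by $r$. After rescaling, $k$ becomes $r^2k$ and $\gamma$ becomes $r\gamma$. The worst-case over-allocation therefore grows like $\sqrt r$.

### 3.2 Analysis of Narrow Maps

Some isoperimetric assumption is necessary. The following example uses nested intervals, as do the gap examples for machine minimization of Chuzhoy et al. [2004].

**Proposition 3.2.** *Let $w\ge1$, let $n\ge2$ be even, and put $k=w2^{n-1}$. There is a market with $h=1$, $P=2w$ and $\Phi(t)\ge\min\{w,2\sqrt t\}$ in which attaining the value of (LP) requires over-allocation $n/2$. Consequently Corollary 2.4 fails for every $0<\alpha<2$.*

*Proof.* Take a grid with $w$ rows and $2k$ columns, with supply $n/2$ in each cell. A set $S$ of fewer than $2k$ cells contains no full row, so every row it meets contributes a boundary edge. If $S$ contains a full column, then $|\partial S|\ge w$. Otherwise every column it meets also contributes, and $|\partial S|\ge2\sqrt{|S|}$.

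Create one agent for each dyadic interval of length at least two among the first $2^n$ columns. She has value $1$ for one band throughout either half of her interval, in all rows, and value $0$ for other bundles. Giving each half probability $1/2$ is feasible, so attaining the value of (LP) requires serving every agent.

Start from the whole interval and repeatedly pass to the half allocated to its agent. We reach a column of load at least $n$, which is over-allocated by $n/2$.

Finally take $w=\lceil n^\alpha\rceil$. Since $\log(4k)=O(n)$, we have $\Phi(t)=\Omega(\log^\alpha2t)$ for all $t<2k$. The over-allocation is $\Omega(P^{1/\alpha})$, which is not $O(\sqrt P)$ when $\alpha<2$. ∎

### 3.3 Analysis of Running Time

The proof of Theorem 2.2 is not an efficient algorithm. We give two substitutes. Both take a rational fractional allocation $x$, listed by its support and using only bundles in $\mathcal F$. Both sample in polynomial time from a lottery that implements $x$.

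**Proposition 3.3.** *There is such an algorithm for which, for every $\eta\in(0,1/2)$, all loads change by $O(H\sqrt{\log(m/\eta)})$ with probability at least $1-\eta$.*

**Theorem 3.4.** *There is such an algorithm with error at most $27P\log(4k)$.*

Both are proved in Appendix C. A contiguous block of frequencies is a bundle on a path with $h=1$ and $P=2$, and the path can be padded to $2k$ cells. Theorem 3.4 and the case $w=1$ of Proposition 3.2 therefore give the following.

**Corollary 3.5.** *If the allowed bundles are intervals of at most $k$ cells on a line, with one unit per cell, the worst-case over-allocation needed to attain the value of (LP) is $\Theta(\log k)$. It is attained in polynomial time with envy-free item prices.*

## 4. Conclusion and Open Questions

Under a mild isoperimetric condition, over-allocation is bounded by the square root of height times perimeter. In the grid model this gives the exact order of the worst case, which decreases with interference. Our constants are large, so the bounds improve on $k-1$ only for large $k$. They do not predict the outcome of simulations with $k=4$.

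We do not know whether Corollary 2.4 holds for $2\le\alpha\le3$. We also leave open whether Theorem 2.2 can be attained in polynomial time on general maps without a logarithmic loss.

# APPENDIX

## A. Proof of Theorem 2.2

### A.1 The balancing lemma

For a finitely supported distribution $\nu$ on a Euclidean space, let
$$\delta(\nu,v)=\tfrac12\sum_z|\nu(z)-\nu(z-v)|$$
be the total variation distance between $\nu$ and its translate by $v$.

**Lemma A.1** (Karingula and Lovett). *If $\delta(\nu,6v_i)\le1/3$ for $i=1,\dots,r$, there are signs such that $\operatorname{mean}(\nu)+\sum_i\varepsilon_iv_i$ lies in the convex hull of the support of $\nu$.*

*Proof.* We use induction on $r$, in all dimensions at once. The case $r=0$ is immediate. Put $b=3v_r$ and define a distribution with one more coordinate by
$$\nu'(z,0)=\tfrac12\max\{\nu(z+b),\nu(z-b)\},\qquad \nu'(z,1)=\tfrac12\min\{\nu(z+b),\nu(z-b)\}.$$
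Its mean is $(\operatorname{mean}(\nu),\beta)$, where $\beta=(1-\delta(\nu,2b))/2\ge1/3$. Sorting two pairs of numbers does not increase their $\ell_1$ distance. Hence $\delta(\nu',(6v_i,0))\le\delta(\nu,6v_i)$.

By induction there are signs for which $(z^*,\beta)$ is a convex combination of support points of $\nu'$, where $z^*=\operatorname{mean}(\nu)+\sum_{i<r}\varepsilon_iv_i$. The points with last coordinate $1$ have total weight $\beta$ in this combination.

For a support point $(z,0)$, at least one of $z\pm b$ is in the support of $\nu$. For a support point $(z,1)$, both are. The convex hull of the support of $\nu$ therefore contains $z^*+\theta b$ for all $\theta$ in some closed subinterval of $[-1,1]$ of length $2\beta\ge2/3$. Such an interval contains $1/3$ or $-1/3$, which determines $\varepsilon_r$. ∎

### A.2 A metric on the cells

Give the bundles in $\mathcal F$ nonnegative weights $w(B)$ with total $W$. Define
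$$d(j,l)=\sum_Bw(B)|B_j-B_l|,\qquad \mu(j)=\sum_Bw(B)B_j.$$
Then $d$ is a pseudometric and $\sum_{\{j,l\}\in E}d(j,l)\le PW$. Write $U(j,r)=\{l:d(j,l)\le r\}$.

**Lemma A.2.** *(a) If $0\le r<\mu(j)/2$, then $|U(j,r)|<2k$.*

*(b) Let $1\le t<2k$ and $T\subseteq G$. Suppose that radii $0\le\rho_a\le\mu(a)/2$ satisfy $|U(a,\rho_a/2)|\ge t$ for all $a\in T$, and $d(a,a')\ge\rho_a+\rho_{a'}$ for distinct $a,a'\in T$. Then*
$$\sum_{a\in T}\rho_a\le 2PW/\Phi(t).$$

*Proof.* (a) Let the ball have $n$ cells. Every bundle vanishes on at least $n-k$ of them. Hence
$$(n-k)\mu(j)\le\sum_{l\in U(j,r)}d(j,l)<n\mu(j)/2,$$
which gives $n<2k$.

(b) The functions $f_a(j)=(\rho_a-d(a,j))^+$ are $1$-Lipschitz and have disjoint supports. If $f_a(j)>0$ and $f_{a'}(l)>0$ with $a\ne a'$, then
$$f_a(j)+f_{a'}(l)\le d(a,a')-d(a,j)-d(a',l)\le d(j,l).$$
So in all cases $\sum_a|f_a(j)-f_a(l)|\le d(j,l)$. Summing over edges gives
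$$PW\ge\sum_a\sum_{\{j,l\}\in E}|f_a(j)-f_a(l)|=\sum_a\int_0^{\rho_a}|\partial U(a,r)|\,dr.$$
For $\rho_a/2\le r<\rho_a$, the ball has at least $t$ cells, and fewer than $2k$ by (a). The integral is thus at least $\rho_a\Phi(t)/2$. ∎

### A.3 A random hierarchy

Put $L=\lceil\log k\rceil+1$ and $\Phi_\ell=\Phi(2^\ell)$. Introduce a root $o$, and set $v_o=0$ for every $v\in\mathbb R^G$.

A *hierarchy* consists of subsets $T_0=G,T_1,\dots,T_L=\emptyset$ of $G$ and maps $\pi_\ell:T_\ell\to T_{\ell+1}\cup\{o\}$. Its nodes are the pairs $(\ell,a)$ with $a\in T_\ell$. The *path* of cell $j$ starts at $(0,j)$ and follows these maps to the root. By telescoping,
$$v_j=\sum_{(\ell,a)\text{ on the path of }j}\big(v_a-v_{\pi_\ell(a)}\big).\tag{2}$$
Define
$$\operatorname{cost}(v)=\sum_{\ell<L}\Phi_\ell^{2/3}\sum_{a\in T_\ell}\big(v_a-v_{\pi_\ell(a)}\big)^2,\qquad \sigma^2=20hP\,\Gamma.$$

**Lemma A.3.** *There is a random hierarchy with $\mathbb E\operatorname{cost}(B)\le\sigma^2$ for every $B\in\mathcal F$.*

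*Proof.* There are finitely many hierarchies and bundles. By the minimax theorem, it suffices to fix weights with $W=1$ and find one hierarchy with $\sum_Bw(B)\operatorname{cost}(B)\le\sigma^2$.

Let $r_\ell(j)$ be the least radius for which $|U(j,r)|\ge2^\ell$, or $\infty$ if there is none. Call $j$ *live at level $\ell$* if $4r_\ell(j)<\mu(j)$.

For $\ell\ge1$, scan the live cells in increasing order of $r_\ell$. Put $j$ into $T_\ell$ unless a cell already in $T_\ell$ lies within distance $4r_\ell(j)$ of it. Then
$$d(a,a')>4\max\{r_\ell(a),r_\ell(a')\}\qquad\text{for distinct }a,a'\in T_\ell,\ \ell\ge1.\tag{3}$$
Since $2^L\ge2k$, Lemma A.2(a) gives $T_L=\emptyset$.

If $a\in T_\ell$ is live at level $\ell+1$, let $\pi_\ell(a)$ be a cell of $T_{\ell+1}$ within distance $4r_{\ell+1}(a)$. Otherwise let $\pi_\ell(a)=o$. Writing $d(a,o)=\mu(a)$, we have in both cases
$$d(a,\pi_\ell(a))\le\min\{\mu(a),\,4r_{\ell+1}(a)\}.\tag{4}$$

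Fix $\ell<L$. For $a\in T_\ell$, let $2\rho_a$ be the smaller of $\mu(a)$ and the distance from $a$ to $T_\ell\setminus\{a\}$. Then $r_\ell(a)\le\rho_a/2$. For $\ell=0$ this holds because $r_0=0$, and for $\ell\ge1$ it follows from liveness and (3). Lemma A.2(b) gives $\sum_a\rho_a\le2P/\Phi_\ell$.

We claim that $d(a,\pi_\ell(a))\le10\rho_a$. If $2\rho_a=\mu(a)$, this follows from (4). Otherwise some other $a'\in T_\ell$ has $d(a,a')=2\rho_a$, and $U(a,5\rho_a/2)$ has at least $2^{\ell+1}$ cells. Indeed, for $\ell=0$ it contains $a$ and $a'$. For $\ell\ge1$ it contains $U(a,r_\ell(a))$ and $U(a',r_\ell(a'))$, which by (3) are disjoint and have radii below $\rho_a/2$. So $r_{\ell+1}(a)\le5\rho_a/2$, and (4) proves the claim.

Finally, $(B_a-B_{\pi_\ell(a)})^2\le h|B_a-B_{\pi_\ell(a)}|$. Therefore
$$\sum_Bw(B)\operatorname{cost}(B)\le h\sum_{\ell<L}\Phi_\ell^{2/3}\cdot\frac{20P}{\Phi_\ell}=\sigma^2.\qquad∎$$

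### A.4 A nearly invariant distribution

For an integer $n\ge1$, let $f_n$ be the unit vector in $\ell_2(\mathbb Z)$ proportional to $(n-|z|)^+$. Before normalization, its squared norm is $(2n^3+n)/3$ and its squared distance from its unit translate is $2n$. By the triangle inequality, for every integer $b$,
$$\|f_n-f_n(\cdot-b)\|_2^2\le3b^2/n^2.\tag{5}$$

We use two facts about nonnegative unit vectors. First, the total variation distance between the distributions $f^2$ and $g^2$ is at most $\|f-g\|_2$, by Cauchy–Schwarz. Second,
$$\Big\|\bigotimes_af_a-\bigotimes_ag_a\Big\|_2^2=2-2\prod_a\langle f_a,g_a\rangle\le\sum_a\|f_a-g_a\|_2^2.$$

Put $\lambda=36\sqrt3\,\sigma$ and $n_\ell=\lceil\lambda\Phi_\ell^{-1/3}\rceil$. Draw the hierarchy of Lemma A.3. At each node $(\ell,a)$, draw an independent integer $Z_{\ell,a}$ with distribution $f_{n_\ell}^2$. Let $X_j$ be the sum of these integers along the path of $j$, and let $\nu$ be the distribution of $X$.

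The distribution $\nu$ has finite support and mean zero. Since $|Z_{\ell,a}|\le n_\ell-1$,
$$\|X\|_\infty\le\lambda\Gamma=36\sqrt{60}\,\sqrt{hP}\,\Gamma^{3/2}\le H.$$

Let $v$ be a difference of two bundles in $\mathcal F$. By (2), adding $6(v_a-v_{\pi_\ell(a)})$ to every $Z_{\ell,a}$ adds $6v$ to $X$. For a fixed hierarchy, (5) and the two facts bound the resulting total variation distance by $6\sqrt{3\operatorname{cost}(v)}/\lambda$.

The square root of the cost is a seminorm, so $\mathbb E\sqrt{\operatorname{cost}(v)}\le2\sigma$. Total variation is convex under mixtures, and hence
$$\delta(\nu,6v)\le12\sqrt3\,\sigma/\lambda=1/3.$$
Lemma A.1 now gives signs with $\sum_i\varepsilon_iv_i\in[-H,H]^G$. ∎

## B. Proof of Theorem 3.1

### B.1 Upper bound

Let $S$ have fewer than $2k\le m/2$ cells. If it contains no full row or column, each row and column it meets contributes a boundary edge, so $|\partial S|\ge2\sqrt{|S|}$. If it contains a full row, it meets every column and fills fewer than half of them, so $|\partial S|\ge\sqrt m/2$. A full column is symmetric. In all cases $|\partial S|\ge\sqrt{|S|/2}$, and therefore $\Gamma=O(1)$.

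Let $B\ne0$ satisfy $x_i^*(B)>0$. It is a best bundle at nonnegative prices, so $u_i(B)\ge0$. By (1), $\operatorname{per}(B)\le k/\gamma$.

Let $S$ be the set of cells where $B$ attains its height. The bundle $B-\mathbf 1_S$ is allowed, so
$$0\le p\cdot\mathbf 1_S\le u_i(B)-u_i(B-\mathbf 1_S)\le|S|-\gamma|\partial S|.$$
It follows that $|S|\ge\gamma^2/2$, and so the height of $B$ is at most $2k/\gamma^2$. Apply Theorem 2.3 with perimeter bound $k/\gamma$ and height bound $\min\{h,2k/\gamma^2\}$.

### B.2 Lower bound

**Parameters.** Let $b$ be the power of two with $8\gamma\le b<16\gamma$. Put $\kappa=b^2+b/2$, so that $\kappa\le2b^2<512\gamma^2\le k$. Let $h'=\min\{h,\lfloor k/\kappa\rfloor\}$, and let $q$ be the largest power of two with $qh'\kappa\le k$. Put $n=qb/2\ge4$, and let $M$ be the Sylvester Hadamard matrix of order $n$. There will be $g=h'n$ groups of $n$ agents. Every cell has supply $s=gn/2$.

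**Layout.** In a sufficiently large square grid, place the following pieces far from each other and from the border.

- One region $Q$ has exactly $k$ cells, filled row by row in a square of side $\lceil\sqrt k\rceil$. It satisfies $|\partial Q|\le8\sqrt k$.
- Each group has $q$ squares of side $b$. Divide the $b$ cells directly above each square into pairs. This gives the group $n$ pairs, whose cells we label $(r,+1)$ and $(r,-1)$ for $r=1,\dots,n$.

Agent $i$ of a group has $q$ *home regions*. Each consists of one of the group's squares, together with the cell $(r,M_{ri})$ from each pair above it. A home region is connected, has $\kappa$ cells, and has at most $5b$ boundary edges.

**Valuations.** The agent has cost $\gamma$ on the boundary edges of her home regions and of $Q$, and cost $k+1$ on all other edges. Her cell values are constant on each of these regions and zero elsewhere. Choose them so that one band on a home region has net value $1$, and one band on $Q$ has net value $qh'$. They are at most $1$, because
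$$1+5b\gamma\le\kappa,\qquad qh'+8\gamma\sqrt k\le k/64+k/2.$$

A bundle of nonnegative value cannot change across an edge of cost $k+1$. It is therefore constant on each home region, on $Q$, and on the rest of the grid. The rest is connected and has more than $k$ cells, so the bundle vanishes there.

If the bundle uses $Q$, the size limit forces it to equal $\mathbf 1_Q$. Otherwise its value is the sum of its heights on the home regions, each of which is at most $h'$. The agent thus has exactly two favourite bundles: $\mathbf 1_Q$, and $h'$ bands on all her home regions.

**Filling the supply.** Give each agent her two favourites with probability $1/2$ each. The load on $Q$ is $s$, and all other loads are at most $s$. A paired cell $j$ has an integer load $z_j\in\{0,h'n/4,h'n/2\}$.

Directly above each row of paired cells, place a square of side $\lfloor\sqrt k\rfloor-1\ge b$ spanning that row, and add $s$ further agents. The region of the $t$-th consists of this square and the cells $j$ of the row with $s-z_j\ge t$. It has more than $k/2$ and at most $k$ cells, and at most $6\sqrt k$ boundary edges. Give her cell values $1$ on the region and $0$ elsewhere, cost $\gamma$ on its boundary, and cost $k+1$ on other edges.

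Since $6\gamma\sqrt k<k/2$, her unique favourite is one band on her region. Allocating these favourites raises every paired cell to load exactly $s$, and no load exceeds $s$. So (LP) gives every agent her maximum value. Any integral allocation with at least that welfare must give every agent a favourite.

**Over-allocation.** If more than half of every group receives $\mathbf 1_Q$, then $Q$ is over-allocated by at least $g=h'n$. Otherwise choose a group in which at least half receive their home regions. Put $\xi_i=1/2$ for those agents and $\xi_i=-1/2$ for the others, so that $\sum_i\xi_i\ge0$. The excess load at $(r,\pm1)$ is
$$\frac{h'}2\Big(\sum_i\xi_i\pm(M\xi)_r\Big).$$
Since $\|M\xi\|_2^2=n^2/4$, some $r$ has $|(M\xi)_r|\ge\sqrt n/2$. In both cases the over-allocation is at least $h'\sqrt n/4$.

By the choice of $q$ we have $qh'\kappa>k/2$. Hence
$$h'^2n>\frac{h'kb}{4\kappa}\ge\frac{h'k}{128\gamma},\qquad\text{while}\qquad h'\ge\min\Big\{h,\frac{k}{1024\gamma^2}\Big\}.$$
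Thus $h'\sqrt n=\Omega(D^*)$. ∎

## C. Proofs of Proposition 3.3 and Theorem 3.4

### C.1 Proof of Proposition 3.3

We use the Gram–Schmidt walk of Bansal et al. [2018]. Given vectors of Euclidean norm at most $1$, it produces in polynomial time random signs whose signed sum $Y$ satisfies $\mathbb E\,e^{\langle\theta,Y\rangle}\le e^{20\|\theta\|_2^2}$ for all $\theta$.

We may assume that $x$ uses a nonempty bundle. Then $\Phi(1)\le P$, so $H\ge1$.

For a hierarchy, let $A$ have entry $\Phi_\ell^{-1/3}$ in row $j$ and column $(\ell,a)$ if that node is on the path of $j$, and zero otherwise. By (2), $|\langle z,B\rangle|\le\|A^{\mathsf T}z\|_2\sqrt{\operatorname{cost}(B)}$ for all $z$. Average over the hierarchy of Lemma A.3 and apply Cauchy–Schwarz. The matrix $K=\sigma^2\,\mathbb E[AA^{\mathsf T}]$ then satisfies
$$K\succeq BB^{\mathsf T}\quad(B\in\mathcal F),\qquad K_{jj}\le\sigma^2\Gamma^2\le H^2.$$
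Semidefinite programming therefore finds a positive definite matrix $RR^{\mathsf T}$, with diagonal $O(H^2)$, that dominates $BB^{\mathsf T}$ for every bundle used by $x$.

Round each entry of $x$ without bias to an adjacent multiple of $2^{-t}$, preserving each agent's total. For $t$ logarithmic in $k$ and the size of the support, this changes loads by at most $1$. Now follow the proof of Theorem 2.3, choosing signs by the Gram–Schmidt walk on the vectors $R^{-1}(B-B')/2$.

Conditionally on earlier steps, the step of size $2^{-t}$ changes each load by a subgaussian variable with parameter $O(2^{-t}H)$. The sum of these changes is subgaussian with parameter $O(H)$. A union bound over the cells completes the proof. ∎

### C.2 Proof of Theorem 3.4

We use iterative rounding, with a merging rule in the spirit of Bohus [1990]. Call a variable $x_i(B)$ *floating* if it lies strictly between $0$ and $1$, and let $F$ be the number of floating variables. Define $d$ and $\mu$ as in Section A.2, with one unit of weight for each floating variable. Both can only decrease as variables become integral. Put $\Delta=9P$ and $\Lambda=\log(4k)$.

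Initially every cell is *pinned* and forms its own cluster. While $F>0$, apply the first applicable rule.

1. If a pinned cell $a$ has $\mu(a)\le\Delta$, or its cluster has at least $2k$ cells, unpin it.
2. If two pinned cells are within distance $\Delta$, unpin the one with the smaller cluster, breaking ties arbitrarily. Merge its cluster into the other.
3. Find a nonzero direction in the floating variables that preserves every agent's total and every pinned load. Move forwards or backwards until a variable becomes integral, with probabilities that make the mean change zero.

The direction in Rule 3 exists. When the first two rules do not apply, Lemma A.2(b) with $t=1$ and $\rho_a=\Delta/2$ shows that at most $4F/9$ cells are pinned. An agent with a floating variable has at least two, so at most $F/2$ agent constraints matter. There are thus fewer than $F$ equations. Every step unpins a cell or fixes a variable, so the algorithm runs in polynomial time. It preserves means and hence implements $x$.

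Let $e(j)$ be the final change in the load of $j$. It is zero for cells that stay pinned. If Rule 2 unpins $a$ in favour of $a'$, both loads are unchanged at that moment. Each floating variable then has a net change of at most $1$, so $|e(a)-e(a')|\le\Delta$.

A cell's cluster at least doubles whenever its pinned cell is replaced, and merged clusters have fewer than $4k$ cells. Every cell is therefore linked to the last pinned cell $a$ of its cluster by at most $\Lambda$ replacements. In particular, it lies within distance $\Delta\Lambda$ of $a$.

If Rule 1 unpins $a$, then $\mu(a)\le2\Delta\Lambda$ at that moment, either directly or by Lemma A.2(a). Hence $|e(a)|\le2\Delta\Lambda$. Every cell thus satisfies $|e(j)|\le3\Delta\Lambda=27P\log(4k)$. ∎
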